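# The Information Cost of an Unknown Distribution in Differentially Private Post Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Post Randomization (PRAM) protects a variable with $S$ categories by passing each record through a stochastic matrix. Ayed, Battiston and Camerlenghi choose this matrix by maximizing Mutual Information under $\alpha$-Differential Privacy, which requires the distribution $p$ of the variable. In this work, we determine how much the knowledge of $p$ is worth when $S$ is large. We give a formula for a constant $\rho(\alpha)>1/2$ with two properties: 1) for every $S$, one matrix with $2^S$ outputs retains at least a fraction $\rho(\alpha)$ of the optimal Mutual Information, for all $p$ simultaneously; 2) no matrix guarantees more than $\rho(\alpha)+O_\alpha(1/S)$. The constant equals $(1+e^\alpha)/(1+e^{\alpha/2})^2$, and is attained by the basic RAPPOR mechanism, if and only if $\alpha\le\alpha_*\approx3.22$. As $\alpha\to\infty$, it equals $1-(0.5734\ldots+o(1))/\alpha$. For fixed $\alpha$ and $S\to\infty$, square matrices approach the same guarantee, while matrices with uniform off-diagonal rows retain only a fraction $O_\alpha(1/S)$, even when tuned to $p$.

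## 1 Introduction

Before releasing microdata, a statistical agency may randomize an identifying variable, replacing category $x$ by output $z$ with probability $M_{xz}$. Ayed, Battiston and Camerlenghi (2020) select $M$ by maximizing the Mutual Information between input and output, subject to Differential Privacy. They search among matrices whose off-diagonal entries are constant within each row. They observe that the solution does not involve the input distribution $p$ when the variable is binary, but does in general.

This dependence is a difficulty, because $p$ is often what the release is meant to reveal. If $p$ is estimated from the confidential file, then $M$ depends on the data, and the privacy guarantee for a fixed matrix no longer applies. The same authors raise a related question about variables that are released unperturbed. In that setting a single matrix has to serve many conditional distributions.

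In this work, we ask what fraction of the optimal Mutual Information a single matrix can guarantee for every $p$. The benchmark is the best private matrix of any form, chosen with full knowledge of $p$. We find this fraction for every privacy level $\alpha$, up to an error of order $1/S$ at fixed $\alpha$.

The answer is simplest for $\alpha\le\alpha_*\approx3.22$, a range that includes all the values used in the experiments of Ayed et al. (2020). There, no private matrix improves on basic RAPPOR, at any $p$, by more than the factor
$$1+\frac1{\cosh(\alpha/2)},$$
and no other choice made without $p$ achieves a smaller factor as $S\to\infty$. Above $\alpha_*$, an asymmetric version of the same mechanism does strictly better and is optimal in the same sense. The main step is to prove that the least favourable distribution for these mechanisms is uniform on a subset of the categories.

The work is organized as follows. Section 2 reviews earlier results. Section 3 states the sharp bound, evaluates it in several cases, and treats square matrices and unperturbed variables. Section 4 gives numerical values and Section 5 lists open questions. All proofs are in the Appendix.

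## 2 Literature Review

### 2.1 Mutual Information under Differential Privacy

Let $X\in[S]=\{1,\dots,S\}$ have distribution $p$, where $S\geq2$, and write $p(A)=\sum_{x\in A}p_x$. Let $Z$ be obtained from $X$ through a stochastic matrix $M$ with finitely many columns. We write $I(p,M)$ for the Mutual Information between $X$ and $Z$, in nats. When records are randomized independently, the Differential Privacy of Dwork et al. (2006) takes the following form.

**Definition 2.1.** Let $\alpha>0$. The matrix $M$ is *$\alpha$-private* if $M_{xz}\le e^\alpha M_{x'z}$ for all $x,x',z$.

Let $I^*(p)$ be the supremum of $I(p,M)$ over $\alpha$-private matrices. Throughout,
$$\lambda=e^\alpha-1,\qquad \varphi(x)=\alpha e^\alpha x-(1+\lambda x)\log(1+\lambda x).$$
We call nonnegative weights $(\theta_A)_{A\subseteq[S]}$ *admissible* if $\sum_A\theta_A(1+\lambda\mathbb I(x\in A))=1$ for every $x$. The following reduction is due to Kairouz, Oh and Viswanath (2016).

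**Fact 1.** *If $\theta$ is admissible, the matrix with entries $\theta_A(1+\lambda\mathbb I(x\in A))$ is $\alpha$-private and has Mutual Information $\sum_A\theta_A\varphi(p(A))$. Conversely, for every $\alpha$-private $M$ there is an admissible $\theta$ such that $I(p,M)\le\sum_A\theta_A\varphi(p(A))$ for all $p$.*

Kairouz et al. (2016) also show that a binary mechanism is optimal for small $\alpha$, and randomized response for large $\alpha$, with thresholds depending on $p$. Wang et al. (2016) solve the problem for uniform $p$. Ravi (2026) shows, in a more general model, that randomized response on suitable groups of categories retains a fraction $(1-e^{-2})/2$ of the optimum. In all these results the distribution is known.

### 2.2 Mechanisms that do not use the distribution

For $0<t<1$, *unary encoding* is the matrix $M^{(t)}$ given by the admissible weights
$$\theta_A=\frac{t^{|A|}(1-t)^{S-|A|}}{1+\lambda t}.$$
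It reports a random set. The true category is included with probability $e^\alpha t/(1+\lambda t)$, and every other category with probability $t$, all independently. The value
$$t_0=\frac1{1+e^{\alpha/2}}$$
gives basic one-time RAPPOR (Duchi, Jordan and Wainwright, 2013; Erlingsson, Pihur and Korolova, 2014). The value $t=1/(1+e^\alpha)$ gives the optimized unary encoding of Wang et al. (2017), designed for frequency estimation. Wang et al. (2016) show that basic RAPPOR is strictly suboptimal when $p$ is known to be uniform.

Whether one private mechanism can suit all priors was studied in the centralized model by Ghosh, Roughgarden and Sundararajan (2012). The closest work to ours is Zhang (2026), who uses a worst-case ratio like the one below, taken over all decision problems. The best ratio there is $1/(2^{S-1}-1)$. For Mutual Information, we will see that it stays above $1/2$.

## 3 Choosing the matrix without knowing the distribution

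### 3.1 Model and sharp bound

Define the *efficiency* of an $\alpha$-private matrix, and its best value, by
$$\operatorname{eff}(M)=\inf_p\frac{I(p,M)}{I^*(p)},\qquad \rho_S(\alpha)=\sup_M\operatorname{eff}(M).$$
The infimum excludes point masses, for which both terms vanish.

Let $u_m$ be the uniform distribution on $m$ categories. A curator who knows these categories can apply randomized response to them, and obtains
$$J_m=\frac{m\,\varphi(1/m)}{m+\lambda}\le I^*(u_m).$$
Relative to this value, unary encoding obtains
$$r_m(t)=\frac{I(u_m,M^{(t)})}{J_m}=\frac1{(1+\lambda t)J_m}\sum_{k=0}^m\binom mk t^k(1-t)^{m-k}\varphi(k/m).$$
Set
$$m_\alpha=\left\lceil\frac{\lambda^2}{\alpha e^\alpha-\lambda}\right\rceil,\qquad r(t)=\min_{2\le m\le m_\alpha}r_m(t),\qquad \rho(\alpha)=\max_{0<t\le t_0}r(t).\tag{1}$$

The first proposition says that these finitely many comparisons control all distributions and all competing matrices.

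**Proposition 3.1.** *Let $\alpha>0$ and $0<t\le t_0$. For every $S$ and every $p$,*
$$I(p,M^{(t)})\ge r(t)\,I^*(p).$$
*If $S\ge m_\alpha$, equality holds at $u_m$ for some $2\le m\le m_\alpha$, so that $\operatorname{eff}(M^{(t)})=r(t)$.*

The second says that, for large $S$, no matrix does appreciably better. Here and below, $C_\alpha$ denotes a constant depending only on $\alpha$.

**Proposition 3.2.** *For every $\alpha>0$ and $S\ge2$,*
$$\rho(\alpha)\le\rho_S(\alpha)\le\rho(\alpha)+C_\alpha/S.$$

### 3.2 Examples

We now evaluate (1). Let $\alpha_*$ be the unique positive solution of
$$(e^\alpha+2)\left(1-\frac{\varphi(2/3)}{\varphi(1/3)}\right)=1+e^{\alpha/2}.\tag{2}$$
It lies between $\log25$ and $\log26$, and numerically $\alpha_*\approx3.22$.

**Proposition 3.3.**

1. *If $\alpha\le\alpha_*$, the maximum in (1) is attained at $t_0$, and*
$$\rho(\alpha)=\frac{1+e^\alpha}{(1+e^{\alpha/2})^2}.$$
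*If $\alpha>\alpha_*$, then $t_0$ is not a maximizer and $\rho(\alpha)$ is strictly smaller than this expression.*
2. *For every $\alpha>0$, we have $r(1/(1+e^\alpha))=1/2<\rho(\alpha)$.*
3. *Let $N$ be Poisson with mean one. Then*
$$\lim_{\alpha\to\infty}\alpha\,(1-\rho(\alpha))=\mathbb E\log(1+N)=0.5734\ldots$$

Up to $\alpha_*$, a distribution on two categories is least favourable for basic RAPPOR. Beyond $\alpha_*$, the uniform distribution on three categories is worse. By part 2, optimized unary encoding has efficiency exactly $1/2$ at every privacy level, provided $S\ge m_\alpha$.

### 3.3 Square matrices

Unary encoding has $2^S$ outputs, while a PRAM matrix has $S$. For large $S$, this restriction costs almost nothing. The restriction to uniform off-diagonal rows,
$$M_{xx}=q_x,\qquad M_{xz}=\frac{1-q_x}{S-1}\quad(z\ne x),\tag{3}$$
is much more expensive.

**Proposition 3.4.** *Fix $\alpha>0$.*

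1. *For every $\varepsilon>0$ there is $C=C(\alpha,\varepsilon)$ such that, whenever $\ell\ge C\log S$, some $\alpha$-private $S\times\ell$ matrix has efficiency at least $\rho(\alpha)-\varepsilon$. In particular, one can take $\ell=S$ for all large $S$.*
2. *Every $\alpha$-private matrix of the form (3) satisfies $I(p,M)\le C_\alpha I^*(p)/S$ for every $p$.*

Hence, for fixed $\alpha$ and large $S$, one square matrix improves on the solution of Ayed et al. (2020) by a factor at least of order $S$, at every $p$ other than a point mass. For randomized response at uniform $p$, a loss of this order is already visible in Wang et al. (2016).

### 3.4 Unperturbed variables

Suppose that a variable $Y$ with finitely many values is released unchanged, and that privacy is required only for changes in $X$. The Mutual Information between $(X,Y)$ and $(Z,Y)$ equals $H(Y)+I(X,Z\mid Y)$, so only the conditional term matters. Let $p^y$ be the distribution of $X$ given $Y=y$. A curator who knows the joint distribution and uses a separate matrix for each $y$ can reach
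$$I^*(X\mid Y)=\sum_y\mathbb P(Y=y)\,I^*(p^y).$$

**Proposition 3.5.** *Let $t$ attain the maximum in (1). For every joint distribution, $M^{(t)}$ gives $I(X,Z\mid Y)\ge\rho(\alpha)I^*(X\mid Y)$. Conversely, for every $S\geq 2$ there is a joint distribution with $I^*(X\mid Y)>0$ for which every single $\alpha$-private matrix applied to $X$ gives*
$$I(X,Z\mid Y)\le\big(\rho(\alpha)+C_\alpha/S\big)I^*(X\mid Y).$$

## 4 Numerical Illustration

Table 1 evaluates the closed form in Proposition 3.3. The last row bounds the factor that knowledge of $p$ can gain over basic RAPPOR. This factor is attained by distributions on two categories.

| $\alpha$ | 0.5 | 1 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|
| $t_0$ | 0.438 | 0.378 | 0.321 | 0.269 | 0.182 |
| $\rho(\alpha)$ | 0.508 | 0.530 | 0.564 | 0.607 | 0.702 |
| $1/\rho(\alpha)$ | 1.97 | 1.89 | 1.77 | 1.65 | 1.43 |

*Table 1: the optimal parameter and its guarantee under different choices of $\alpha$.*

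## 5 Conclusions and future work

We have found, for every $\alpha$, the limit as $S\to\infty$ of the fraction of optimal Mutual Information that can be guaranteed without knowing the distribution. The same constant measures the worst-case cost of using one matrix for all values of the unperturbed variables.

Several questions remain. First, we have not determined $\rho_S(\alpha)$ exactly for finite $S$. Second, the square matrices of Proposition 3.4 come from a random construction, and their outputs are codes that need not resemble the original categories. Explicit, well-conditioned versions would be more useful for estimating $p$. Finally, a curator may know that $p$ lies in a given set, and it would be interesting to see how the guarantee improves as this set shrinks.

## Appendix

### A.1 Fact 1 and preliminary identities

A column $\theta_A(1+\lambda\mathbb I(\cdot\in A))$ contributes $\theta_A\varphi(p(A))$ to the Mutual Information. Any nonzero column of an $\alpha$-private matrix is a multiple of a point of $[1,e^\alpha]^S$, and hence a sum of columns of this type. Splitting columns cannot decrease Mutual Information, and merging proportional columns leaves it unchanged. This proves Fact 1. Summing against admissible weights then gives, for any $g\in\mathbb R^S$,
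$$\varphi(p(A))\le\sum_ig_i+\lambda\sum_{i\in A}g_i\ \text{ for all }A\quad\Longrightarrow\quad I^*(p)\le\sum_ig_i.\tag{4}$$

Put $\beta=1/\lambda$ and $\gamma=e^{\alpha/2}$. We have $\varphi(0)=\varphi(1)=0$ and, on $[0,\infty)$,
$$\varphi''(x)=-\frac{\lambda}{\beta+x},\qquad \chi(x):=\varphi(x)-x\varphi'(x)=\lambda x-\log(1+\lambda x).$$
The function $\chi$ is an increasing bijection of $[0,\infty)$. Moreover,
$$\varphi(x)=x(1-x)h(x),\qquad h(x)=\int_0^\lambda\frac{\lambda-v}{(1+xv)(1+v)}\,dv.\tag{5}$$
Indeed, both sides vanish at $0$ and $1$, and the second derivative of the right side is $-\int_0^\lambda2(\lambda-v)(1+xv)^{-3}dv=-\lambda^2/(1+\lambda x)$.

Thus $h$ is positive, strictly decreasing and convex. In particular, $\varphi'(1/2)<0$, and $\varphi(1-x)\le\varphi(x)$ for $0\le x\le1/2$. Also
$$\frac{\alpha e^\alpha-\lambda}{\lambda^2}=\frac{h(0)}{\lambda^2}=\int_0^1\frac{1-y}{1+\lambda y}\,dy .$$
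This integral is decreasing in $\lambda$, is less than $1/2$, and is at least $1/(2+2\lambda/3)$ by Jensen's inequality. Therefore $m_\alpha$ is nondecreasing in $\alpha$, and
$$3\le m_\alpha\le3+2\lambda/3.\tag{6}$$

Substituting (5) into the definition of $r_m$ gives, with $N\sim\operatorname{Bin}(m-2,t)$,
$$r_m(t)=\eta(t)(m+\lambda)\kappa_m(t),\qquad \eta(t)=\frac{t(1-t)}{1+\lambda t},\qquad \kappa_m(t)=\frac{\mathbb E\,h((1+N)/m)}{h(1/m)}.\tag{7}$$
Here $\kappa_2=1$, and $\kappa_m'<0$ for $m\ge3$. The function $\eta$ increases strictly up to $t_0$, where it equals $(1+\gamma)^{-2}$, and then decreases. Hence $r(t)\le\rho(\alpha)$ on all of $[0,1]$.

Finally, the derivative of $\varphi(x)/(1+\lambda x)$ has the sign of $\alpha e^\alpha-\lambda-\lambda^2x$, so $J_m$ decreases for $m\ge m_\alpha$. On the other hand, $I(u_m,M^{(t)})$ is nondecreasing in $m$. This is because $I(\cdot,M^{(t)})$ is concave and symmetric, and $u_{m+1}$ is an average of permutations of $u_m$. Therefore
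$$r_m(t)\ge r(t)\quad\text{for all }m\ge2.\tag{8}$$

### A.2 Proof of Proposition 3.1

Fix $0<t\le t_0$, and write $\eta=\eta(t)$, $\kappa_m=\kappa_m(t)$ and $r=r(t)$. Let $\xi,\xi_1,\xi_2,\dots$ be independent Bernoulli variables with mean $t$. Define
$$W(p)=\frac{\mathbb E\,\varphi(\sum_ip_i\xi_i)}{t(1-t)},\qquad \Phi(p)=\sum_i\varphi(p_i).$$
Then $I(p,M^{(t)})=\eta W(p)$ and $W(u_m)=\kappa_m\Phi(u_m)$. We must show that $\eta W(p)\ge rI^*(p)$. The equality statement then follows from $I^*(u_m)\ge J_m$.

We first compare unary encoding with randomized response. We then bound $I^*$ by a simpler function $G$, and show that a minimizer of $W/G$ cannot violate the inequality.

#### Comparison with randomized response

For $p_i\ge p_j$, let $R_{ij}=\sum_{k\ne i,j}p_k\xi_k$. Let $K_{ij}$ be the average of
$$\mathbb E\,\frac{\beta+x}{\beta+x+R_{ij}}$$
over $x\in[p_j,p_i]$, with respect to the measure $dx/(\beta+x)$. If $p_i=p_j$, it is the value at that point. The ratio inside the expectation is nondecreasing in $x$ and decreasing in $R_{ij}$.

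Along the direction $e_i-e_j$, only outcomes with $\xi_i\ne\xi_j$ affect $W$. Its first two derivatives in this direction are therefore
$$\mathbb E[\varphi'(p_i+R_{ij})-\varphi'(p_j+R_{ij})],\qquad \mathbb E[\varphi''(p_i+R_{ij})+\varphi''(p_j+R_{ij})].\tag{9}$$
For $F=W-\kappa\Phi$, with $\kappa$ any constant, this gives
$$F'=\lambda(\kappa-K_{ij})\log\frac{\beta+p_i}{\beta+p_j},\qquad\text{and}\qquad F''=\frac{2\lambda(\kappa-K_{ij})}{\beta+p_i}\ \text{ if }p_i=p_j.\tag{10}$$

**Lemma A.1.** *Suppose $p$ is a local minimum of $W-\kappa\Phi$ under transfers of mass within a set $T$. Then, up to order, the coordinates in $T$ are $(a,b,\dots,b)$ with $a\ge b$.*

**Proof.** Otherwise, $T$ contains three indices, say $1,2,3$, with $p_1\ge p_2>p_3\ge0$. Mass can move in both directions between $1$ and $2$, so (10) gives $K_{12}\le\kappa$. Mass can move from $2$ to $3$, so $K_{23}\ge\kappa$. But with $R=\sum_{k>3}p_k\xi_k$,
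$$K_{12}\ge\mathbb E\frac{\beta+p_2}{\beta+p_2+R+p_3\xi}>\mathbb E\frac{\beta+p_2}{\beta+p_2+R+p_1\xi}\ge K_{23},$$
a contradiction. $\square$

The next lemma is an analogue, for the shifted entropy function $\varphi$, of the mean-field entropy inequality of Bristiel and Caputo (2021, Theorem 1.1). Reducing to two-valued minimizers is a familiar device for such inequalities; see Diaconis and Saloff-Coste (1996).

**Lemma A.2.** *If $p$ is a distribution on $m\ge2$ categories, then $W(p)\ge\kappa_m\Phi(p)$.*

**Proof.** By Lemma A.1, $F=W-\kappa_m\Phi$ attains its minimum at a point $(a,b,\dots,b)$ with $a\in[1/m,1]$ and $b=(1-a)/(m-1)$. It vanishes at both ends of this segment. By symmetry and (10), its derivative in $a$ has the sign of $\kappa_m-K_{12}$.

Let $N\sim\operatorname{Bin}(m-2,t)$, $V=bN/(\beta+b)$ and $s=\log((\beta+a)/(\beta+b))$. Then
$$1-K_{12}=\mathbb E\,\frac1s\int_0^s\frac{Ve^{-v}}{1+Ve^{-v}}\,dv.$$
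As $a$ grows, $V$ does not increase and $s$ increases, so $K_{12}$ is nondecreasing. The derivative of $F$ can therefore change sign only from positive to negative. Hence $F\ge0$ on the segment. $\square$

#### An upper bound for $I^*$

For $G>0$, let $\sigma=\chi^{-1}(G)$ and
$$\varphi_G(x)=\begin{cases}x\varphi'(\sigma),&0\le x\le\sigma,\\ \varphi(x)-G,&x\ge\sigma.\end{cases}$$
This function is concave and vanishes at zero, so it is subadditive. It also satisfies $\varphi_G\ge\varphi-G$. Since $(\varphi(y)-G)/y$ increases up to $\sigma$ and then decreases,
$$\varphi_G(x)=\max_{y\ge x}\ x\,\frac{\varphi(y)-G}{y}\qquad(x>0).\tag{11}$$

Let $p$ not be a point mass. The sum $\sum_i\varphi_G(p_i)$ is continuous in $(G,p)$, is nonincreasing in $G$, and tends to $\Phi(p)>0$ as $G\to0$. Hence the equation
$$\lambda G=\sum_i\varphi_G(p_i)\tag{12}$$
has a unique positive root $G(p)$, continuous in $p$. Write $\sigma(p)=\chi^{-1}(G(p))$.

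Subadditivity and (4), with $g_i=\varphi_G(p_i)/\lambda$, give
$$I^*(p)\le G(p).$$
Since $\varphi_G(x)\le x\varphi'(\sigma)$, equation (12) gives $\varphi'(\sigma)>0$. Thus $\sigma(p)<1/2$.

We also need a lower bound on $\sigma$. Put $L_0=2+\lambda$. If $p(A)=x$, the admissible weights $\theta_A=\theta_{A^c}=1/L_0$ give Mutual Information
$$B(x)=\frac{\varphi(x)+\varphi(1-x)}{L_0}.$$
We have $-B''\ge4\lambda^2/L_0^2$ and $B(0)=B(1)=0$, so $B(x)\ge2\lambda^2x(1-x)/L_0^2$. Since $B(x)\le G(p)=\chi(\sigma)\le\lambda^2\sigma^2/2$, it follows that
$$L_0\,\sigma(p)\ge2\sqrt{x(1-x)}\quad\text{whenever }x=p(A)\text{ for some }A.\tag{13}$$

#### Distributions with a dominant category

Let $\delta(p)=1-\max_ip_i$.

**Lemma A.3.** *If $0<\delta(p)\le\sigma(p)$, then $\eta W(p)\ge rI^*(p)$. If $0<\delta(p)=\sigma(p)$, then also $\eta W(p)\ge rG(p)$.*

**Proof.** Say $p_1=1-\delta$. Then $p_1>1/2>\sigma$, and all other coordinates are at most $\sigma$. By (12),
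$$(1+\lambda)\chi(\delta)\le(1+\lambda)G=\varphi(1-\delta)+\delta\varphi'(\sigma)\le\varphi(1-\delta)+\varphi(\delta)-\chi(\delta).$$
Thus $\chi(\delta)\le B:=B(\delta)$, and $G=B$ if $\delta=\sigma$.

Let $s=(\varphi(\delta)-B)/\delta$. Then $0\le s\le\varphi'(\delta)$, and concavity gives $\varphi(x)\le B+sx$ on $[0,\delta]$. Set $\lambda g_1=\varphi(1-\delta)-B$ and $\lambda g_i=sp_i$ for $i>1$, so that $\sum_ig_i=B$. We have just checked the hypothesis of (4) for sets not containing $1$. For the other sets, it holds because $\varphi$ decreases on $[1/2,1]$ and $s\ge0$. Hence $I^*(p)\le B$.

Finally, $p$ is an average of the vectors $(1-\delta)e_1+\delta e_i$, $i>1$. By concavity, $W(p)\ge L_0B$. Therefore $\eta W(p)\ge r_2(t)B\ge rB$, which proves both claims. $\square$

#### The remaining distributions

Let $\mathcal D$ be the set of distributions, other than point masses, with $\delta(p)\ge\sigma(p)$. By (13), $\delta\ge4/(4+L_0^2)$ on $\mathcal D$, so $\mathcal D$ is compact. It remains to prove that $\eta W\ge rG$ on $\mathcal D$.

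Suppose instead that $\eta W/G$ has minimum $c<r$ on $\mathcal D$, attained at $p$. By Lemma A.3, $\delta(p)>\sigma(p)$. Hence $\eta W\ge cG$ in a neighbourhood of $p$ in the simplex. From now on, $\sigma$ is the fixed number $\sigma(p)$. Call a coordinate *large* if it is at least $\sigma$, and *small* if it lies in $(0,\sigma)$. Let $m$ be the number of large coordinates.

There cannot be two small coordinates. A small transfer between them leaves the root of (12) unchanged, while $W$ is strictly concave along it by (9). If there is no small coordinate, then $G(p)=\Phi(p)/(m+\lambda)$, and Lemma A.2, (7) and (8) give $c\ge r$. So there is exactly one small coordinate, with value $d$. Since $\delta(p)>\sigma$, we have $m\ge2$.

For nearby vectors $p'$ with the same support and small coordinate $d'$, define
$$\Psi(p')=\sum_{i\text{ large}}\varphi(p_i')+\frac{d'}\sigma\varphi(\sigma),\qquad L(p')=\lambda+m+\frac{d'}\sigma,$$
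where "large" refers to $p$. By (11) and (12), $G\ge\Psi/L$, with equality at $p$. Consequently
$$H=LW-(c/\eta)\Psi$$
has a local minimum, equal to zero, at $p$. Put $\kappa=c/(\eta L(p))$. Since $c<r_2(t)=\eta L_0$ and $L(p)>L_0$, we have $\kappa<1$.

Under transfers among large coordinates, $H/L$ equals $W-\kappa\Phi$ plus a constant. By Lemma A.1, the positive coordinates of $p$ are
$$(a,\underbrace{b,\dots,b}_{n},d),\qquad n\ge1,\qquad a\ge b\ge\sigma>d.$$
In particular, $b\le1/(n+1)$.

Now increase $d$ at unit rate and decrease each of the $n$ copies of $b$ at rate $1/n$. Primes on $W$ and $H$ denote derivatives in this direction at $p$. Let $N\sim\operatorname{Bin}(n-1,t)$ be independent of $\xi$, and put
$$f_x=\frac1{\beta+x+a\xi+bN},\qquad \Theta=(\beta+b)\,\mathbb E(f_b+f_d).$$
We have two expressions for $W'$:
$$\frac{W'}\lambda=\mathbb E\int_d^bf_x\,dx=\kappa\log\frac{\beta+b}{\beta+\sigma}.\tag{14}$$
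The first follows from (9). For the second, $H'=0$ reads $W'=\kappa(\varphi(\sigma)/\sigma-\varphi'(b))-W/(L\sigma)$. Since $W=\kappa L\chi(\sigma)$ at $p$, this equals $\kappa(\varphi'(\sigma)-\varphi'(b))$.

The condition $H''\ge0$ reads
$$-\frac{W''}\lambda\le\frac{\kappa}{n(\beta+b)}+\frac{2W'}{\lambda L(p)\sigma}.\tag{15}$$
To compute the left side, let $\bar N\sim\operatorname{Bin}(n,t)$ count the selected copies of $b$, and let $\xi'$ be the Bernoulli variable attached to $d$. Conditioning on $\xi'$ gives
$$\begin{aligned}-\frac{W''}\lambda&=\frac1{t(1-t)}\,\mathbb E\frac{(\xi'-\bar N/n)^2}{\beta+a\xi+b\bar N+d\xi'}\\&=\mathbb E\Big[\Big(1-\frac Nn\Big)f_d+\frac{N+1}nf_b\Big]\\&=\frac{n+1}n\,\mathbb Ef_b+\mathbb E\Big[\Big(1-\frac Nn\Big)(f_d-f_b)\Big].\end{aligned}$$
Both $1-N/n$ and $f_d-f_b=(b-d)f_bf_d$ decrease with $N$, so they are nonnegatively correlated. Also $\mathbb E(1-N/n)\ge(n+1)/(2n)$, because $t\le1/2$. Hence $-W''/\lambda\ge\frac{n+1}{2n}\mathbb E(f_b+f_d)$. With (15), this yields
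$$\frac{n+1}2\,\Theta<1+\frac{2n(\beta+b)}{L_0\sigma}\cdot\frac{W'}\lambda.\tag{16}$$

We show that (16) is impossible. Since $t\lambda\le\gamma-1$,
$$\frac{t\lambda}{1+\lambda}\le\frac{\gamma-1}{\gamma^2}\le\frac14,\qquad \frac{t\lambda}{3+\lambda}\le\frac{\gamma-1}{\gamma^2+2}\le\frac1{2+2\sqrt3}<0.184.\tag{17}$$
The first bound and $a\le1$ give, for every $y\ge0$,
$$\mathbb E\frac1{\beta+y+a\xi}=\frac1{\beta+y}\Big(1-\frac{ta}{\beta+y+a}\Big)\ge\frac3{4(\beta+y)}.\tag{18}$$

*Case $n\ge2$.* Here $b\le1/3$, so $tb/(\beta+b)<0.184$ by (17). By (18) and Jensen's inequality,
$$\Theta\ge2(\beta+b)\,\mathbb Ef_b\ge\frac{3/2}{1+0.184(n-1)}.$$
Since $f_x$ is convex in $x$, the first expression in (14) is at most $\frac b2\mathbb E(f_b+f_d)$. By (13), the last term of (16) is then at most
$$\frac{nb}{L_0\sigma}\,\Theta\le\frac n2\sqrt{\frac b{1-b}}\;\Theta\le\frac{\sqrt n}2\,\Theta.$$
So (16) implies
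$$\tfrac34\,(n+1-\sqrt n)<1+0.184(n-1).$$
At $n=2$, the left side exceeds $1.189$ and the right side is $1.184$. Each further unit increase in $n$ adds more than $1/2$ to the left side. This is a contradiction.

*Case $n=1$.* Put
$$z=\frac{\beta+b}{\beta+\sigma}\ge1,\qquad \omega=\frac{b-\sigma}{L_0\sigma}.$$
By (18), $\Theta\ge\frac34(1+z)$. By the second expression in (14),
$$\frac{W'}\lambda\le\log z\le\frac{b-\sigma}2\Big(\frac1{\beta+b}+\frac1{\beta+\sigma}\Big).$$
Thus (16) gives $(\frac34-\omega)(1+z)<1$. This forces $\omega>1/4$, and can be rewritten as
$$(3-4\omega)(z-1)<8\omega-2.\tag{19}$$

As $b\le1/2$, (13) gives $L_0\sigma\ge2b$, and hence $\omega\le1/2-1/L_0$. Therefore $\omega<1/2$ and $L_0\ge2/(1-2\omega)>4$. In particular, $\lambda/L_0>1/2$.

Again by (13), $1/4<\omega\le\frac12\sqrt{b/(1-b)}$. So $b>1/5$, which gives $L_0\sigma\ge4/5$ and $\lambda\sigma\ge2/5$. It follows that
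$$z-1=\omega L_0\,\frac{\lambda\sigma}{1+\lambda\sigma}\ge\frac47\cdot\frac\omega{1-2\omega}.$$
Substituting into (19),
$$\tfrac47\,\omega(3-4\omega)<(8\omega-2)(1-2\omega).$$
On $[1/4,1/2]$, the left side is at least $2/7$ and the right side is at most $1/4$. This contradiction completes the proof. $\square$

### A.3 Proof of Proposition 3.2

The lower bound follows from Proposition 3.1. For the upper bound we may assume $S\ge m_\alpha$, by enlarging $C_\alpha$.

The function $V_m(t)=(1+\lambda t)r_m(t)$ is a Bernstein polynomial of the concave function $\varphi/J_m$, so it is concave. By Section A.1,
$$\min_{2\le m\le m_\alpha}\{V_m(t)-\rho(\alpha)(1+\lambda t)\}\le0\quad\text{for all }t\in[0,1].$$
The minimax theorem, applied to a function concave in $t$ and linear in the weights, gives a probability vector $(w_m)_{2\le m\le m_\alpha}$ with
$$\sum_mw_mV_m(t)\le\rho(\alpha)(1+\lambda t)\quad\text{for all }t\in[0,1].$$

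Draw $m$ from $w$, and then a uniformly random $m$-element set $T\subseteq[S]$. Let $u_T$ be uniform on $T$. Given $m$, the law of $|A\cap T|$ is within total variation distance $m^2/S$ of $\operatorname{Bin}(m,|A|/S)$, as one sees by comparing sampling with and without replacement. Hence, for every $A$,
$$\mathbb E\,\frac{\varphi(u_T(A))}{J_{|T|}}\le\rho(\alpha)\Big(1+\frac{\lambda|A|}S\Big)+\frac{C_\alpha}S.$$
Admissible weights satisfy $\sum_A\theta_A(1+\lambda|A|/S)=1$ and $\sum_A\theta_A\le1$. By Fact 1, every $\alpha$-private $M$ therefore satisfies
$$\mathbb E\,\frac{I(u_T,M)}{J_{|T|}}\le\rho(\alpha)+\frac{C_\alpha}S.\tag{20}$$
Since $J_{|T|}\le I^*(u_T)$, the left side is at least $\operatorname{eff}(M)$. $\square$

### A.4 Proof of Proposition 3.3

For $m\ge3$, let $D_m=1-h(2/m)/h(1/m)$. Convexity of $h$ gives $1-\kappa_m(t)\le(m-2)tD_m$, with equality for $m=3$. By (7), $r_m\ge r_2$ is equivalent to $(m+\lambda)(1-\kappa_m)\le m-2$. Therefore
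$$(m+\lambda)\,t\,D_m\le1\quad\Longrightarrow\quad r_m(t)\ge r_2(t).\tag{21}$$
The same holds with both inequalities strict, and (21) is an equivalence for $m=3$.

Substituting $w=v/m$ in (5) shows that $D_m$ is the mean of $w/(1+2w)$ under the density proportional to
$$\frac{(\lambda/m-w)_+}{(1+w)(1/m+w)},\qquad w>0.$$
This family increases in likelihood ratio order with $\lambda$ and with $1/m$. So $D_m$ is nondecreasing in $\lambda$, nonincreasing in $m$, and less than $1/2$.

**Part 1.** We have $(m+\lambda)t_0=\gamma-1+m/(1+\gamma)$. For $m=3$ this is strictly increasing in $\gamma\ge1$, and so is $(3+\lambda)t_0D_3$. Equation (2) says that this last quantity equals one. Direct evaluation gives $0.9994\ldots$ at $\lambda=24$ and $1.024\ldots$ at $\lambda=25$. Thus $\alpha_*$ is well defined and lies in $(\log25,\log26)$. Moreover, $r_3(t_0)\ge r_2(t_0)$ exactly when $\alpha\le\alpha_*$.

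Let $\alpha\le\alpha_*$. Then $\lambda\le25$ and $m_\alpha\le11$. Since $(m+\lambda)t_0$ is convex in $\gamma$, for $m\le11$ we have
$$(m+\lambda)t_0\le\max\Big\{\frac m2,\frac{m+25}{1+\sqrt{26}}\Big\}<\frac{m+25}6.$$
By monotonicity of $D_m$, it is enough to check $(m+25)D_m\le6$ at $\lambda=25$ for $4\le m\le11$. Four evaluations of $h(x)=\varphi(x)/(x(1-x))$ at pairs of points cover these cases.

| $k$ | $h(1/k)$ | $h(2/k)$ | Bound on $D_k$ | Values of $m$ covered | Bound on $(m+25)D_m$ |
|---|---|---|---|---|---|
| 4 | 36.349 | 28.876 | 0.206 | 4 | 5.974 |
| 5 | 38.697 | 31.281 | 0.192 | 5, 6 | 5.952 |
| 7 | 42.089 | 34.919 | 0.171 | 7 to 10 | 5.985 |
| 10 | 45.404 | 38.697 | 0.148 | 11 | 5.328 |

By (21), $r(t_0)=r_2(t_0)=(1+\gamma^2)/(1+\gamma)^2$. Since $r\le r_2$, and $r_2$ has its unique maximum at $t_0$, this value is $\rho(\alpha)$.

If $\alpha>\alpha_*$, then $r_3(t_0)<r_2(t_0)$. By (7), every $r_m$ with $m\ge3$ has negative derivative at $t_0$. A slightly smaller $t$ therefore increases $r$. At a maximizer $t\ne t_0$, we get $\rho(\alpha)\le r_2(t)<r_2(t_0)$.

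**Part 2.** At $t=1/(2+\lambda)$, formula (7) gives $r_2(t)=1/2$. For $3\le m\le m_\alpha$, (6) gives
$$(m+\lambda)tD_m<\frac{3+5\lambda/3}{2(2+\lambda)}<1.$$
So $r=r_2$ in a neighbourhood of this $t$. There $r_2$ is strictly increasing, because $t<t_0$. Hence $\rho(\alpha)>1/2$.

**Part 3.** Let $f(\mu)=\mathbb E\log(1+N_\mu)$, where $N_\mu$ is Poisson with mean $\mu$. Then
$$f'(\mu)=\mathbb E\log\Big(1+\frac1{1+N_\mu}\Big),\qquad \mu f'(\mu)=\mathbb E\Big[N_\mu\log\Big(1+\frac1{N_\mu}\Big)\Big],$$
where the last integrand is zero at $N_\mu=0$. So $f$ is concave and $\mu f'(\mu)$ is increasing. With $y=f'(1)\in(0,1)$, it follows that
$$f(\mu)+y-y\mu\ \le\ f(1)\ \le\ f(\mu)-y+y/\mu\qquad(\mu>0).\tag{22}$$
The first inequality is concavity. For the second, the derivative of the right side is $(\mu^2f'(\mu)-y)/\mu^2$, which changes sign from negative to positive at $\mu=1$.

Let $\alpha\to\infty$. Then $m_\alpha\sim\lambda/\alpha$. Put $j(u)=(1+u)\log(1+u)/u$, so that $j(u)=\log u+o(1)$ as $u\to\infty$. Uniformly on $[1/m_\alpha,1]$,
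$$(1-x)h(x)/\lambda=j(\lambda)-j(\lambda x)=\log(1/x)+o(1).$$

Suppose $\lambda/\alpha^3\le m\le m_\alpha$ and $mt$ is bounded. Then $\log m\sim\alpha$. In (7), the event $N>\sqrt m$ has probability $o(1/\alpha)$, and on its complement
$$h((1+N)/m)/\lambda=\log m-\log(1+N)+o(1).$$
The ratio averaged in $\kappa_m$ lies in $[0,1]$, and $\log(1+N)$ is uniformly integrable. The Poisson limit of the binomial therefore gives, uniformly,
$$\alpha(1-\kappa_m(t))=f(mt)+o(1).\tag{23}$$
We also write (7) as
$$r_m(t)=(1-t)\Big(1+\frac m\lambda\Big)\Big(1-\frac1{1+\lambda t}\Big)\kappa_m(t).\tag{24}$$

For the lower bound on $\rho$, take $t=\alpha/(y\lambda)$, which is below $t_0$ for large $\alpha$. For $\lambda/\alpha^3\le m\le m_\alpha$ and $\mu=mt$, (22)–(24) give
$$\alpha(1-r_m(t))=f(\mu)+y-y\mu+o(1)\le f(1)+o(1).$$
For smaller $m$, we have $1-\kappa_m(t)\le mt=o(1/\alpha)$. Then $\alpha(1-r_m(t))\le y+o(1)$, and $y\le f(1)$ by concavity.

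For the upper bound, take $m=\lfloor y\lambda/\alpha\rfloor$ and let $t$ maximize $r$. Consider any subsequence along which $mt\to\mu\in[0,\infty]$.

- If $0<\mu<\infty$, then $\alpha(1-r_m(t))\to f(\mu)-y+y/\mu\ge f(1)$.
- If $\mu=0$, then $\alpha/(1+\lambda t)\to\infty$, and (24) gives $\alpha(1-r_m(t))\to\infty$.
- If $\mu=\infty$, then eventually $\kappa_m(t)\le\kappa_m(v/m)$ for any fixed $v>0$. Hence $\liminf\alpha(1-r_m(t))\ge f(v)-y$, which is unbounded in $v$.

Since $\rho(\alpha)\le r_m(t)$, the limit equals $f(1)$. $\square$

### A.5 Proof of Proposition 3.4

Let $t$ attain the maximum in (1), and let the random set $A$ contain each category independently with probability $t$. Put $\pi(p)=\sum_{i\ne j}p_ip_j$. By (5),
$$\mathbb E\,\varphi(p(A))\ge t(1-t)h(1)\,\pi(p).\tag{25}$$

**Part 1.** Fix a small $\zeta>0$. Choose $k$ so that the Bernstein polynomial $h_k$ of $h$ is within $\zeta$ of $h$ on $[0,1]$. For $i\ne j$ and $x\in[S]^k$, define
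$$g_{ijx}(A)=\mathbb I(i\in A,\ j\notin A)\;h\big(\#\{l:x_l\in A\}/k\big).$$
Then
$$\sum_{i\ne j}\sum_xp_ip_jp_{x_1}\cdots p_{x_k}\,g_{ijx}(A)=p(A)(1-p(A))\,h_k(p(A)).$$
This differs from $\varphi(p(A))$ by at most $\zeta\pi(p)$, and the coefficients on the left sum to $\pi(p)$.

Consider the at most $S^{k+2}$ functions $g_{ijx}$, together with the $S$ functions $(1+\lambda\mathbb I(i\in A))/(1+\lambda t)$. All are bounded in terms of $\alpha$. Draw independent copies $A_1,\dots,A_n$ of $A$, where $n=\ell-1$. Suppose $\ell\ge C(\alpha,\zeta)\log S$. By Hoeffding's inequality and a union bound, there is an outcome for which the empirical means of all these functions are within $\zeta$ of their expectations. For this outcome and every $p$,
$$\frac1n\sum_{z=1}^n\varphi(p(A_z))\ge\mathbb E\,\varphi(p(A))-3\zeta\pi(p).$$

Define
$$M_{iz}=(1-\sqrt\zeta)\,\frac{1+\lambda\mathbb I(i\in A_z)}{n(1+\lambda t)}\qquad(z\le n),$$
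and let the last column complete each row sum to one. Its entries lie in $[\sqrt\zeta-\zeta,\sqrt\zeta+\zeta]$, so $M$ is $\alpha$-private for small $\zeta$. The last column contributes a nonnegative amount to the Mutual Information. By (25),
$$I(p,M)\ge(1-\sqrt\zeta)\Big(1-\frac{3\zeta}{t(1-t)h(1)}\Big)I(p,M^{(t)}).$$
Proposition 3.1 gives the claim when $\zeta$ is small enough.

**Part 2.** Privacy forces $q_x\le e^\alpha/(S-1)$. Row $x$ is at $\ell_1$ distance $2|q_x-1/S|$ from the uniform row, so any two rows are at distance at most $4e^\alpha/(S-1)$. Privacy also gives
$$D_{KL}(M_i\|M_j)\le\sum_z(M_{iz}-M_{jz})\log\frac{M_{iz}}{M_{jz}}\le\alpha\|M_i-M_j\|_1,$$
where $M_i$ is row $i$ and zero columns are omitted. By convexity of the divergence,
$$I(p,M)\le\sum_{i\ne j}p_ip_jD_{KL}(M_i\|M_j)\le\frac{4\alpha e^\alpha}{S-1}\,\pi(p).$$
On the other hand, (25) gives $I^*(p)\ge\eta(t)h(1)\pi(p)$. $\square$

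### A.6 Proof of Proposition 3.5

For a single matrix, $I(X,Z\mid Y)=\sum_y\mathbb P(Y=y)I(p^y,M)$. The first claim follows by applying Proposition 3.1 to each $p^y$.

For the second, we may again assume $S\ge m_\alpha$. Let $T$ be the random set in (20), and put $\nu=1/\mathbb E(1/J_{|T|})$. Let $Y$ take the value $A\subseteq[S]$ with probability $\nu\,\mathbb P(T=A)/J_{|A|}$, and let $X$ be uniform on $Y$. Then $I^*(X\mid Y)\ge\nu$, while (20) gives $I(X,Z\mid Y)\le\nu(\rho(\alpha)+C_\alpha/S)$ for every $\alpha$-private matrix. $\square$
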